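\documentclass{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\spe}{\operatorname{Spec}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eoe}{\null\hfill$\diamond$}

\title[An Euler formula for the pseudospectrum]{An Euler formula for the
pseudospectrum\\ and its fault points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The pseudospectra of a normal matrix are unions of discs, its fault points
form a Voronoi diagram, and Euler's formula counts the corners and vertices.
We prove a version of this formula for every square matrix and every level.
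The least singular value is truncated at the level, and each point is weighted
by the hyperbolic area of its set of gradients. These weights, an explicit
line integral and an explicit area integral are all non-negative, and they add
up to $2\pi$ times the degree of the minimal polynomial. Without truncation,
the fault points of a matrix of size $n\geq3$ have total weight at most
$(2n-4)\pi$, while normal matrices reach $(2n-5)\pi$. The sign of the area
term comes from a sharp Monge--Amp\`ere inequality, which strengthens the
subharmonicity of the resolvent norm. For levels at which the gradients are
bounded away from zero, we deduce a bound linear in $n$ for the number of
steps needed to trace the boundary.
\end{abstract}

\maketitle

\section{Preliminaries} \label{s1}

This paper is concerned with how singular the pseudospectra of a matrix
$A\in\C^{n\times n}$ can be. We show that their singularities obey an exact
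conservation law, in which every eigenvalue contributes $2\pi$, however far
from normal the matrix is.

Let $R(\lambda)=(\lambda-A)^{-1}$ and $s(\lambda)=\|R(\lambda)\|^{-1}$, with
$s=0$ on the spectrum $\spe A$. The norm is the Euclidean operator norm, so
$s(\lambda)$ is the least singular value of $\lambda-A$. The pseudospectrum at
level $\delta>0$ is
\begin{equation}\label{ps}
   \spe_\delta A=\{\lambda\in\C\,:\,s(\lambda)\leq\delta\}.
\end{equation}
We identify $\lambda=x+iy$ with $(x,y)$ and regard gradients as complex
numbers. The function $s$ is $1$-Lipschitz, and off the spectrum
\begin{equation}\label{conc}
   s(\lambda)^2-|\lambda|^2
   =\inf_{\|v\|=1}\big(\|Av\|^2-2\re(\bar\lambda\,v^*Av)\big),
\end{equation}
where the right side is concave. Throughout, $m\leq n$ is the degree of the
minimal polynomial of $A$.

A \emph{fault point} is a point at which $s$ meets another singular value
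function, not identically equal to $s$ \cite{blp,bl}. Away from the fault
points and the spectrum, $s$ is real analytic. With path-following methods in
mind, Boulton and Lancaster \cite{bl} studied the singularities which fault
points produce on $\partial\spe_\delta A$. They observed that the fault points
of a normal matrix form the Voronoi diagram of its spectrum. They also found
isolated conical fault points inside a single block of the Schur form. They
proved that a block of size three has at most one fault point, and asked about
the number of such \emph{essential} fault points in larger sizes.

For a normal matrix with $n\geq3$, Euler's formula shows that the Voronoi
diagram has at most $2n-5$ vertices, and that each pseudospectrum has at most
$6n-12$ corners \cite{klps}. This argument is not available in general, since
fault points need not lie on any graph that separates the eigenvalues. We
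shall see that the formula survives if points are counted with the right
weight. If $G$ is the set of gradients of $\min(s,\delta)$ at $\lambda$, the
weight is
\[
   w_\delta(\lambda)=\iint_{G}\frac{dg_1\,dg_2}{(1-|g|^2)^{3/2}}.
\]
This is the area of $G$ in the Klein model of the hyperbolic plane. It equals
$\pi$ at an ordinary Voronoi vertex inside the pseudospectrum. Our main
result, Theorem~\ref{euler}, states that for every matrix and every $\delta>0$
\begin{equation}\label{main}
   \sum_\lambda w_\delta(\lambda)+\int e_\delta\,d\ell
   +\iint f_\delta\,dx\,dy=2\pi m .
\end{equation}
Here $e_\delta$ is an explicit non-negative density on the curves of fault
points and on the level curve $s=\delta$, and $f_\delta$ is an explicit
non-negative density on the rest of $\spe_\delta A$. The count is weighted,
and we make no assertion that the set of fault points is finite.

The weights are introduced in Section~\ref{s2}. In Section~\ref{s3} we prove
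the inequality
\[
   \det\big(I-\tfrac12D^2(s^2)\big)\geq(1-|\nabla s|^2)^2
\]
at points where $s$ is twice differentiable; it gives the sign of $f_\delta$.
In Section~\ref{s4} we study the distance from the resolvent to the scalar
matrices. This function spreads each fault point over a region of the plane,
on which its weight can be measured by potential theory. Section~\ref{s5}
contains the proof of \eqref{main} and identifies the extremal matrices.
Section~\ref{s6} gives consequences for fault points, for path following and
for a Rayleigh quotient iteration.

Several ingredients come from earlier work. The description of the gradients
of $s$ by singular vectors is known \cite{blo,lp,abbo}. The second order
constraints on $s$ known to us are \eqref{conc}, the subharmonicity of
$-\log s$ (see \cite{te}), and the quadratic growth estimate of \cite{cgjk}.
The hyperbolic geometry behind the weights is that of the Davis--Wielandt
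shell \cite{dav,lak}. Our main tool is Stampfli's theorem on the distance to
the scalars \cite{sta}. For a normal matrix, the construction of
Section~\ref{s4} gives the Thurston or Kulkarni--Pinkall metric of the
complement of the spectrum \cite{kp}. That metric, with its decomposition by
maximal discs, was our model.

In Sections~\ref{s2}--\ref{s4}, unless stated otherwise, $A$ may be any closed
densely defined operator on a Hilbert space with non-empty resolvent set. In
that case \eqref{ps} is the definition of $\spe_\delta A$, and $y^*x$ denotes
the inner product.

\section{Gradients and weights of fault points} \label{s2}

The \emph{maximal numerical range} $W_0(X)$ of a bounded operator $X$ is the
set of limits of $u_k^*Xu_k$, where $\|u_k\|=1$ and $\|Xu_k\|\to\|X\|$. We use
the following results of Stampfli \cite{sta}. \emph{The set $W_0(X)$ is
non-empty, compact and convex. There is exactly one $c\in\C$ which minimises
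$\|X-c\|$, and it is characterised by $0\in W_0(X-c)$.} By uniqueness, $c$
depends continuously on $X$.

Fix $0<\delta\leq\infty$ and put $\sigma=\min(s,\delta)$. For
$\lambda\notin\spe A$ let $R_\infty(\lambda)=R(\lambda)$ and
\[
   R_\delta(\lambda)=R(\lambda)\oplus
   \begin{pmatrix}0&1/\delta\\0&0\end{pmatrix},\qquad \delta<\infty .
\]
Then $\|R_\delta\|=1/\sigma$. The constant block is suggested by
Shargorodsky's example of a locally constant resolvent norm \cite{sha}. It
allows us to treat $\partial\spe_\delta A$ as one more curve of fault points.
Since its square is zero, $R_\delta$ behaves like a resolvent: if
$\lambda\notin\spe A$ and $I+hR_\delta(\lambda)$ is invertible, then
$\lambda+h\notin\spe A$ and
\begin{equation}\label{res}
   R_\delta(\lambda+h)=R_\delta(\lambda)\big(I+hR_\delta(\lambda)\big)^{-1}.
\end{equation}

\begin{definition}
Let $\lambda\notin\spe A$ and $T=\sigma(\lambda)R_\delta(\lambda)$, so that
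$\|T\|=1$. The \emph{gradient set} and the \emph{weight} of $\lambda$ are
\[
   G_\delta(\lambda)=\{g\,:\,\bar g\in W_0(T)\},\qquad
   w_\delta(\lambda)=\iint_{G_\delta(\lambda)}
   \frac{dg_1\,dg_2}{(1-|g|^2)^{3/2}},
\]
where $g=g_1+ig_2$. When $\delta=\infty$ we write $G$ and $w$.
\end{definition}

The gradient set is a compact convex subset of the closed unit disc. Its name
is explained by the next lemma.

\begin{lemma}\label{grad}
For $\lambda\notin\spe A$,
\[
   \sigma(\lambda+h)=\sigma(\lambda)
   +\min_{g\in G_\delta(\lambda)}\re(\bar gh)+o(|h|).
\]
\end{lemma}
\begin{proof}
After scaling, $\sigma(\lambda)=1$. By \eqref{res},
\[
   \sigma(\lambda+h)^{-2}=\sup_{\|u\|=1}
   \Big(\|Tu\|^2-2\re\big(h\,(T^*Tu)^*Tu\big)\Big)+O(|h|^2).
\]
If $\|u_k\|=1$ and $\|Tu_k\|\to1$, then $T^*Tu_k-u_k\to0$. So the supremum is
at least $1-2\re(\bar gh)$ for each $g\in G_\delta(\lambda)$. Conversely, if
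$u$ attains the supremum to within $|h|^2$, then $\|Tu\|\to1$ as $h\to0$, and
$(T^*Tu)^*Tu$ lies within $o(1)$ of $W_0(T)$.
\end{proof}

It follows that $G_\delta=G$ where $s<\delta$, that $G_\delta=\{0\}$ where
$s>\delta$, and that $G_\delta$ is the convex hull of $G\cup\{0\}$ where
$s=\delta$. For a matrix,
\begin{equation}\label{Gmat}
   G(\lambda)=\Big\{\frac{\lambda-v^*Av}{s(\lambda)}\,:\,
   \|v\|=1,\ \|(\lambda-A)v\|=s(\lambda)\Big\},
\end{equation}
and $w(\lambda)=0$ unless $\lambda$ is a fault point.

\begin{example}\label{ex1}
Let $A$ be a normal matrix, and let $\lambda$ be a Voronoi vertex with $k$
nearest eigenvalues. Then $G(\lambda)$ is a $k$-gon inscribed in the unit
circle. In the Klein model this is an ideal polygon, so
$w(\lambda)=(k-2)\pi$, whatever its shape. If there are $n\geq3$ eigenvalues
in general position and their convex hull is a triangle, there are $2n-5$
vertices, of total weight $(2n-5)\pi$. \eoe
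\end{example}

\begin{example}\label{ex2}
The origin is an essential fault point of the matrix
\[
   A=\begin{pmatrix}3/4&1&1\\0&5/4&1\\0&0&-3/4\end{pmatrix}
\]
from \cite{bl}. Here $s(0)=\sqrt5/4$, and the vectors $v$ in \eqref{Gmat} are
the unit vectors orthogonal to $(1,3,3)$. Thus $G(0)$ is an elliptical disc
with centre $-7/(19\sqrt5)$ and semi-axes $14/19$ and $2/\sqrt{95}$. The
weight exceeds the Euclidean area, so $w(0)>0.47$. \eoe
\end{example}

\section{A Monge--Amp\`ere inequality for the least singular value}
\label{s3}

Suppose that $s$ has a second order Taylor expansion at
$\lambda\notin\spe A$. By \eqref{conc} and Alexandrov's theorem, almost every
such $\lambda$ has this property. Write
\[
   g=\nabla s,\qquad \tau=1-|g|^2,\qquad M=I-\tfrac12D^2(s^2),
\]
and let $M[h]$ be the quadratic form of the real $2\times2$ matrix $M$. By
\eqref{conc}, $M$ is positive semi-definite.

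\begin{theorem}\label{ma}
At every such point,
\begin{equation}\label{eqma}
   \det M\geq\tau^2 .
\end{equation}
Suppose further that $A$ is a matrix, and that its least singular value has
constant multiplicity near $\lambda$. Let $u,v$ be a corresponding pair of
left and right singular vectors of $\lambda-A$. Then equality holds if and
only if $\operatorname{span}\{u,v\}$ reduces $A$.
\end{theorem}
\begin{proof}
Translation and scaling do not affect $g$ or $M$, so let $\lambda=0$,
$s(0)=1$ and $T=R(0)$. Choose unit vectors with $Tu=v$ and $T^*v=u$. In
infinite dimension we first apply Berberian's isometric $*$-representation
\cite{ber}, which turns approximate eigenvectors of $T^*T$ into eigenvectors
and does not change the norm of $T(I+hT)^{-1}$. By Lemma~\ref{grad},
$g=v^*u$. If $\tau=0$ there is nothing to prove in \eqref{eqma}, so let
$\tau>0$.

The unit vectors $u'=(v-\bar gu)/\sqrt\tau$ and $v'=(u-gv)/\sqrt\tau$ satisfy
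$u'\perp u$, $v'\perp v$ and $u^*v'=u'^*v=\sqrt\tau$. As $T^*v=u$, we have
$Tu'\perp v$. Hence
\[
   Tu'=\alpha v'+y,\qquad y\perp\operatorname{span}\{u,v\},\qquad
   d:=1-|\alpha|^2-\|y\|^2\geq0 .
\]
For small $h$, \eqref{res} gives
\begin{equation}\label{trial}
   s(h)^2=\inf_{Tx\neq0}\frac{\|x+hTx\|^2}{\|Tx\|^2}
   =|h|^2+\inf_{Tx\neq0}\frac{\|x\|^2+2\re(h\,x^*Tx)}{\|Tx\|^2}.
\end{equation}
Take $x=u+\xi u'$ with $\xi=O(|h|)$. Then $\|x\|^2=1+|\xi|^2$,
\[
   \|Tx\|^2=1+(1-d)|\xi|^2,\qquad
   x^*Tx=\bar g+\sqrt\tau\,(\alpha\xi+\bar\xi)+O(|\xi|^2).
\]
We compare the result with
$s(h)^2=1+2\re(\bar gh)+|h|^2-M[h]+o(|h|^2)$, and obtain
\[
   M[h]\geq-d|\xi|^2-2\sqrt\tau\,\re\big(\bar\xi(h+\bar\alpha\bar h)\big)
   \qquad\text{for all } h,\xi\in\C .
\]
Since $h+\bar\alpha\bar h$ is not identically zero, $d>0$. The best choice of
$\xi$ now gives
\begin{equation}\label{lowM}
   M[h]\geq\frac{\tau}{d}\,|h+\bar\alpha\bar h|^2 .
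\end{equation}
The form $|h+\bar\alpha\bar h|^2$ has eigenvalues $(1\pm|\alpha|)^2$.
Therefore
\[
   \det M\geq\tau^2\,\frac{(1-|\alpha|^2)^2}{d^2}\geq\tau^2 .
\]

We turn to the case of equality. Put $L=\operatorname{span}\{u,v\}$. If
$\tau=0$, then $L$ is a line and it reduces $T$. If $\tau>0$, equality forces
$y=0$, so that $TL\subset L$. The same argument for $A^*$, whose least
singular value is $s(\bar\lambda)$, gives $T^*L\subset L$.

Conversely, let $L$ reduce $A$. By constancy of the multiplicity, $s$
coincides near $0$ with the least singular value of the restriction to $L$. If
$\tau=0$, this is the distance to a point and $M=0$. If $\tau>0$, then $y=0$
and $|\alpha|<1$. The largest singular value of $T|_L$ is thus simple, and the
infimum in \eqref{trial} is attained at some $x=u+O(|h|)u'$. So \eqref{lowM}
is an equality, with $d=1-|\alpha|^2$.
\end{proof}

A direct calculation gives $-s^2\Delta\log s=\tr M-2\tau$. Thus the
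subharmonicity of $\log\|R\|$ says that the arithmetic mean of the eigenvalues
of $M$ is at least $\tau$. Theorem~\ref{ma} says the same of their geometric
mean. Equality at a single point which is not a fault point reveals a block of
size at most two in the decomposition of \cite{bl}.

For a matrix, $M=\tau I$ is impossible when $\tau>0$. Indeed \eqref{lowM}
would force $\alpha=0$ and $y=0$, whereas $T$ is invertible. In particular $s$
is nowhere locally constant. The next example shows that there is no other
constraint of second order when $|g|<1$.

\begin{example}\label{ex3}
Let $|g|<1$ and $t>1$, and let $x,y\in\C^2$ have norm $\sqrt\tau$. There is a
unitary $3\times3$ matrix $U$ with first column $(g,x)$ and first row
$(g,y^*)$. For $A=-U\operatorname{diag}[1,t,t]$ we have $s(0)=1$ and
$\nabla s(0)=g$. Second order perturbation theory for
$A^*A-\bar hA-hA^*$ gives
\[
   M[h]=\frac{\|\bar hx+thy\|^2}{t^2-1}
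   =\frac{\tau(t^2+1)|h|^2+2t\re(h^2\,x^*y)}{t^2-1}.
\]
As $t$ and $x^*y$ vary, we obtain every positive definite $M\neq\tau I$ with
$\det M\geq\tau^2$. \eoe
\end{example}

There is a geometric reading of \eqref{eqma}, which is not needed below. In
the upper half-space model of hyperbolic space, the Davis--Wielandt shell
consists of the points $(z,r)$ with $z=v^*Av$, $r=\|(z-A)v\|$ and $\|v\|=1$.
Where $s$ is analytic and $\tau>0$, its lower boundary is parametrised by
$z=\lambda-sg$, $r=s\sqrt\tau$. By \eqref{conc}, $(|z|^2+r^2)/2$ is the
Legendre transform of $(|\lambda|^2-s^2)/2$. So its Hessian is $M^{-1}$, and
$1+|\nabla r|^2=1/\tau$. The standard formula for a graph then gives the Gauss
curvature $\tau^2/\det M-1$. Thus this surface has non-positive curvature, and
\eqref{main} may be viewed as a Gauss--Bonnet formula.

\section{The distance from the resolvent to the scalars} \label{s4}

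If $\delta=\infty$, we assume in this section that $A$ is not a multiple of
the identity. For $\zeta\notin\spe A$ put
\[
   \rho(\zeta)=\min_{c\in\C}\|R_\delta(\zeta)-c\|>0,
\]
and let $c(\zeta)$ be the minimiser. The set
\[
   \Omega=\{\zeta\notin\spe A\,:\,|c(\zeta)|<\rho(\zeta)\}
\]
is open. If $\delta<\infty$ it is the whole resolvent set, because the second
block of $R_\delta-c$ has norm greater than $|c|$.

For $|g|<1$ let $p$ be the point of the open unit disc with
$g=2p/(1+|p|^2)$. This is the passage from the Klein model to the Poincar\'e
model, and
\begin{equation}\label{klein}
   \frac{g}{\sqrt{1-|g|^2}}=\frac{2p}{1-|p|^2},\qquad
   \frac{dg_1\wedge dg_2}{(1-|g|^2)^{3/2}}
   =\frac{4\,dp_1\wedge dp_2}{(1-|p|^2)^2}.
\end{equation}
Define
\[
   \mathcal N=\{(\lambda,g)\,:\,\lambda\notin\spe A,\
   g\in G_\delta(\lambda),\ |g|<1\},\qquad
   Z(\lambda,g)=\lambda-\sigma(\lambda)p .
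\]

\begin{lemma}\label{bij}
\textup{(a)} If $|\zeta-\lambda|<\sigma(\lambda)$, then
\[
   \rho(\zeta)\leq\rho_\lambda(\zeta):=
   \frac{\sigma(\lambda)}{\sigma(\lambda)^2-|\zeta-\lambda|^2}.
\]
\textup{(b)} The map $Z$ is a bijection from $\mathcal N$ onto $\Omega$. At
$\zeta=Z(\lambda,g)$,
\begin{equation}\label{rc}
   \rho(\zeta)=\rho_\lambda(\zeta)=\frac1{\sigma(\lambda)(1-|p|^2)},\qquad
   c(\zeta)=\bar p\,\rho(\zeta).
\end{equation}
\end{lemma}
\begin{proof}
Take any $\lambda\notin\spe A$ and any $|p|<1$. Put
$\zeta=\lambda-\sigma(\lambda)p$ and $T=\sigma(\lambda)R_\delta(\lambda)$. By
\eqref{res}, $\zeta\notin\spe A$ and
\begin{equation}\label{mob}
   R_\delta(\zeta)=\frac{T(I-pT)^{-1}}{\sigma(\lambda)}
   =\frac{\bar p+B}{\sigma(\lambda)(1-|p|^2)},\qquad
   B=(T-\bar p)(I-pT)^{-1}.
\end{equation}
For $x=(I-pT)u$ we have $Bx=Tu-\bar pu$, and so
\begin{align}
   \|x\|^2-\|Bx\|^2&=(1-|p|^2)\big(\|u\|^2-\|Tu\|^2\big),\label{id1}\\
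   x^*Bx&=u^*Tu+\bar p^{\,2}\,\overline{u^*Tu}
   -\bar p\big(\|u\|^2+\|Tu\|^2\big).\label{id2}
\end{align}
By \eqref{id1}, $\|B\|=1$, and this proves (a). It also shows that the norming
sequences of $B$ correspond, after normalisation, to those of $T$. So by
\eqref{id2}, $0\in W_0(B)$ if and only if some $g\in G_\delta(\lambda)$
satisfies $g+p^2\bar g=2p$. As $|p|<1$, this equation has exactly one
solution. Thus
\begin{equation}\label{iff}
   0\in W_0(B)\iff \frac{2p}{1+|p|^2}\in G_\delta(\lambda).
\end{equation}

If $(\lambda,g)\in\mathcal N$, then \eqref{mob}, \eqref{iff} and Stampfli's
theorem give \eqref{rc}. In particular $\zeta\in\Omega$. The equations
\eqref{rc} recover $p$, $\sigma(\lambda)$ and hence $\lambda$ from $\zeta$, so
$Z$ is injective.

Conversely, given $\zeta\in\Omega$, put
\[
   p=\frac{\bar c}{\rho},\qquad t=\frac1{\rho(1-|p|^2)},\qquad
   \lambda=\zeta+tp,\qquad B=\frac{R_\delta(\zeta)-c}{\rho}.
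\]
The operator $I+tpR_\delta(\zeta)=(I+pB)/(1-|p|^2)$ is invertible. Hence
$\lambda\notin\spe A$ and $tR_\delta(\lambda)=(B+\bar p)(I+pB)^{-1}$. This has
norm one, by \eqref{id1} with $(B,-p)$ in place of $(T,p)$. So
$t=\sigma(\lambda)$, and $B$ is the operator in \eqref{mob}. Since
$0\in W_0(B)$, \eqref{iff} shows that $\zeta\in Z(\mathcal N)$.
\end{proof}

\begin{lemma}\label{sub}
The function $\log\rho$ is subharmonic on $\C\setminus\spe A$. On $\Omega$ it
is of class $C^1$, its Laplacian is a locally bounded function, and
$\partial_\zeta\log\rho=-c$.
\end{lemma}
\begin{proof}
The function $\rho$ is the norm of a holomorphic function with values in a
Banach space, namely the bounded operators modulo the scalars. Hence
$\log\rho$ is continuous and subharmonic.

By Lemma~\ref{bij}, at each point of $\Omega$ some $\log\rho_\lambda$ touches
$\log\rho$ from above, and $\Delta\log\rho_\lambda=4\rho_\lambda^2$. Let $K$
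be a constant with $K>\rho^2$ on a disc in $\Omega$. At each point of this
disc, $K|\zeta|^2-\log\rho$ is touched from below by a smooth function with
positive Laplacian. It therefore has the local sub-mean value property, and is
subharmonic. So $0\leq\Delta\log\rho\leq4K$ on the disc, which implies that
$\log\rho$ is $C^1$. Its derivative is that of the touching function, and
$\partial_\zeta\log\rho_\lambda=-\bar p\rho_\lambda=-c$ by \eqref{rc}.
\end{proof}

Let $\nu$ be the positive measure $\Delta\log\rho$ on $\Omega$. The first
component of $Z^{-1}$ is the continuous map
\begin{equation}\label{Lam}
   \Lambda(\zeta)=\zeta+\frac{\overline{c(\zeta)}}{\rho(\zeta)^2-|c(\zeta)|^2}.
\end{equation}
We define a positive measure on $\C\setminus\spe A$ by
$\mu_\delta(E)=\nu(\Lambda^{-1}(E))$.

\begin{theorem}\label{mass}
\textup{(a)} For every $\lambda\notin\spe A$ we have
$\mu_\delta(\{\lambda\})=w_\delta(\lambda)$.

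\textup{(b)} Let $\delta<\infty$, and let $\mathcal C$ be a compact and
relatively open subset of $\spe_\delta A$. Suppose that
$\mathcal C\cap\spe A$ consists of finitely many poles of $R$, whose orders
add up to $m(\mathcal C)$. Then $\mu_\delta(\mathcal C)=2\pi m(\mathcal C)$.

\textup{(c)} If $A$ is a non-scalar matrix, then
$\mu_\infty(\C)\leq2\pi(m-2)$.
\end{theorem}
\begin{proof}
(a) The set $\Lambda^{-1}(\lambda)$ is the image of the convex set
$G_\delta(\lambda)\cap\{|g|<1\}$ under the diffeomorphism
$g\mapsto\lambda-\sigma(\lambda)p$. Its boundary has zero area, so it carries
no mass by Lemma~\ref{sub}. In its interior $\rho=\rho_\lambda$, so $\nu$ has
density $4\rho_\lambda^2$. In the variable $p$ this density is
$4/(1-|p|^2)^2$, and (a) follows from \eqref{klein}.

(b) We first claim that either $\Lambda(\zeta)=\zeta$, or the segment joining
these two points lies in $\spe_\delta A$. Let $\zeta=Z(\lambda,g)$ with
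$g\neq0$, and let $z=\lambda-t\sigma(\lambda)p$ with $0<t\leq1$. Take unit
vectors $u_k$ with $\|Tu_k\|\to1$ and $u_k^*Tu_k\to\bar g$. Applying
$\sigma(\lambda)R_\delta(z)=T(I-tpT)^{-1}$ to $(I-tpT)u_k$, we find
\[
   \frac{\sigma(z)^2}{\sigma(\lambda)^2}\leq
   1-\frac{4t|p|^2}{1+|p|^2}+t^2|p|^2<1 .
\]
Thus $s(z)<\delta$, which proves the claim. Since $\mathcal C$ is open and
closed in $\spe_\delta A$, it follows that
$\Lambda^{-1}(\mathcal C)=\mathcal C\setminus\spe A$.

Outside $\spe_\delta A$ we have $G_\delta=\{0\}$, and so $\rho=1/\delta$ by
\eqref{rc}. Let $\phi=\log(\delta\rho)$ on $\mathcal C$ and $\phi=0$
elsewhere. Then $\phi$ has compact support, and it equals $\log(\delta\rho)$
on a neighbourhood of $\mathcal C$.

Let $\alpha\in\mathcal C$ be a pole of order $k_\alpha$. The function
$(\zeta-\alpha)^{k_\alpha}R_\delta(\zeta)$ is holomorphic at $\alpha$. Its
value there has a non-zero first block and a zero second block, so it is not a
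scalar. Hence $\phi+k_\alpha\log|\zeta-\alpha|$ is subharmonic and bounded
near $\alpha$, and its Laplacian has no atom at $\alpha$. Consequently
$\Delta\phi$ is the restriction of $\nu$ to $\mathcal C\setminus\spe A$, minus
a point mass $2\pi k_\alpha$ at each pole. The Laplacian of a compactly
supported function has total mass zero, and (b) follows.

(c) Let $q$ be the minimal polynomial. Then $qR$ is a matrix polynomial, so
$\log(|q|\rho)$ extends to a subharmonic function on $\C$. From
$R(\zeta)=\zeta^{-1}I+\zeta^{-2}A+O(|\zeta|^{-3})$ we see that it equals
$(m-2)\log|\zeta|+O(1)$ near infinity. Its Laplacian therefore has total mass
$2\pi(m-2)$, and it coincides with $\nu$ on $\Omega$.
\end{proof}

\section{The Euler formula} \label{s5}

We now compute the rest of $\mu_\delta$ when $A$ is a matrix. The function
$\sigma$ and the graph of $G_\delta$ are semialgebraic. So
$\C\setminus\spe A$ can be partitioned into finitely many points
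(\emph{vertices}), open analytic arcs (\emph{edges}) and connected open sets
(\emph{faces}), all semialgebraic, with the following properties
\cite[Chapters 2 and 9]{bcr}. On each piece $\sigma$ is analytic, while the
sign of $s-\delta$ and the multiplicity of the least singular value are
constant.

Let $\lambda(\ell)$ be an edge parametrised by arc length, with curvature
$\kappa$ given by $\lambda''=i\kappa\lambda'$. Primes denote derivatives along
the edge. Applying Lemma~\ref{grad} in both directions along it, we obtain
\[
   G_\delta(\lambda)=\{(\sigma'+ib)\lambda'\,:\,b_-\leq b\leq b_+\}.
\]
After adding vertices, we may assume that $b_\pm$ are analytic on each edge.

\begin{definition}
On an edge put
\[
   e_\delta=\int_{b_-}^{b_+}
   \frac{1-\frac12(\sigma^2)''+\sigma\kappa b}
        {\sigma\,(1-\sigma'^2-b^2)^{3/2}}\,db,
\]
which is zero if $b_-=b_+$. On a face let $g=\nabla\sigma$, $\tau=1-|g|^2$ and
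$M=I-\frac12D^2(\sigma^2)$, and put
\[
   f_\delta=\frac{\det M-\tau^2}{\sigma^2\,\tau^{3/2}}\quad\text{if }\tau>0,
   \qquad f_\delta=0\quad\text{if }\tau=0 .
\]
\end{definition}

The weight $w_\delta$ vanishes off the vertices. The density $e_\delta$
vanishes except on edges of fault points and on the level set $s=\delta$. The
density $f_\delta$ vanishes outside $\spe_\delta A$.

\begin{theorem}\label{euler}
Let $A\in\C^{n\times n}$ and $0<\delta<\infty$. Let $\mathcal C$ be a union of
connected components of $\spe_\delta A$, containing $m(\mathcal C)$ zeros of
the minimal polynomial, counted with multiplicity. Then $e_\delta\geq0$,
$f_\delta\geq0$ and
\[
   \sum_{\lambda\in\mathcal C\setminus\spe A}w_\delta(\lambda)
   +\int_{\mathcal C\,\cap\,\mathrm{edges}}e_\delta\,d\ell
   +\iint_{\mathcal C\,\cap\,\mathrm{faces}}f_\delta\,dx\,dy
   =2\pi m(\mathcal C).
\]
If $\delta=\infty$ and $A$ is not scalar, the densities are again
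non-negative, and the left side, taken over the whole plane, is at most
$2\pi(m-2)$.
\end{theorem}
\begin{proof}
On a face, either $\sigma=s$ or $\sigma$ is constant. So $f_\delta\geq0$ by
Theorem~\ref{ma}. By \eqref{conc}, $\sigma^2-|\lambda|^2$ is concave. With
Lemma~\ref{grad} this gives
\[
   \sigma(\lambda+h)^2\leq\sigma(\lambda)^2
   +2\sigma(\lambda)\re(\bar gh)+|h|^2,\qquad g\in G_\delta(\lambda).
\]
Along an edge, $h=(\ell+\frac i2\kappa\ell^2)\lambda'+O(\ell^3)$. The terms in
$\ell^2$ show that $\frac12(\sigma^2)''\leq\sigma\kappa b+1$ for
$b_-\leq b\leq b_+$. Thus the integrand of $e_\delta$ is non-negative.

The order of a pole of $R$ is its multiplicity as a zero of the minimal
polynomial. By Theorem~\ref{mass}, it remains to show that $\mu_\delta$ has
density $f_\delta$ on faces and $e_\delta$ on edges.

The part of $\mathcal N$ over the faces and edges consists of finitely many
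curves and finitely many analytic surfaces. The surfaces are of two kinds: the
graph of $\nabla\sigma$ over the part of a face where $\tau>0$, and the set
$b_-<b<b_+$ over an edge. The images of the curves under $Z$ have zero area,
so they carry no mass by Lemma~\ref{sub}.

Let $S$ be one of the surfaces. On $S$ the map $Z$ is analytic and injective.
It is therefore a local diffeomorphism outside a null set, and the image of
that set is null. By Lemma~\ref{sub} and \eqref{rc}, the $1$-form
$-2\im(c\,d\zeta)$ is smooth on the image of the rest of $S$, and its exterior
derivative is $\Delta\log\rho$ times the area form. Let $\omega$ be its
pull-back to $S$. Since $\Delta\log\rho\geq0$, a change of variables gives
\begin{equation}\label{cov}
   \nu(Z(E))=\int_E|d\omega|\qquad\text{for Borel sets }E\subset S .
\end{equation}

We substitute $d\zeta=d\lambda-p\,d\sigma-\sigma\,dp$, and use \eqref{rc} and
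\eqref{klein}. With $\tau=1-|g|^2$, the result is
\[
   \omega=\frac{2\im(\bar p\,dp)}{1-|p|^2}
   -\frac{\im(\bar g\,d\lambda)}{\sigma\sqrt\tau},\qquad
   d\omega=\frac{dg_1\wedge dg_2}{\tau^{3/2}}
   -d\Big(\frac{\im(\bar g\,d\lambda)}{\sigma\sqrt\tau}\Big).
\]

Over a face, $\im(\bar g\,d\lambda)=g_1\,dy-g_2\,dx$. Writing $H=D^2\sigma$,
we get
\[
   d\omega=\Big(\frac{\det H}{\tau^{3/2}}
   -\frac{\tau\tr H+H[g]}{\sigma\tau^{3/2}}
   +\frac{|g|^2}{\sigma^2\sqrt\tau}\Big)dx\wedge dy .
\]
Now $M=I-gg^{\mathsf T}-\sigma H$, with $g$ regarded as a vector in $\R^2$.
Hence
\[
   \det M=\tau-\sigma\big(\tau\tr H+H[g]\big)+\sigma^2\det H .
\]
As $\tau-\tau^2=\tau|g|^2$, it follows that $d\omega=f_\delta\,dx\wedge dy$.

Over an edge, $g=(\sigma'+ib)\lambda'$, and so
\[
   dg_1\wedge dg_2=(\kappa b-\sigma'')\,db\wedge d\ell,\qquad
   \im(\bar g\,d\lambda)=-b\,d\ell,\qquad
   \frac{\partial}{\partial b}\frac b{\sqrt\tau}
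   =\frac{1-\sigma'^2}{\tau^{3/2}}.
\]
Therefore
\[
   d\omega=\frac{1-\sigma'^2-\sigma\sigma''+\sigma\kappa b}
   {\sigma\tau^{3/2}}\,db\wedge d\ell ,
\]
and the coefficient is the integrand of $e_\delta$. In both cases the
coefficient is non-negative, so \eqref{cov} gives the required densities.
\end{proof}

The proof also shows that the three terms do not depend on the partition.

The density $e_\delta$ is simple on the boundary. Consider an edge of
$\partial\spe_\delta A$ with the pseudospectrum on its left. Then $G_\delta$
is a segment from $0$ along the outer normal, of some length $\beta$. Away
from fault points, $\beta=|\nabla s|$. We obtain
\begin{equation}\label{bdry}
   e_\delta=\int_0^\beta\frac{1-\delta\kappa b}{\delta(1-b^2)^{3/2}}\,db,
   \qquad \delta\kappa\beta\leq1 .
\end{equation}

\begin{example}\label{ex4}
Let $A$ be normal, with no four eigenvalues on a circle. Suppose that no two
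of the circles of radius $\delta$ about the eigenvalues are tangent, and that
no three have a common point. Let $\spe_\delta A$ have Euler characteristic
$\chi$ and $C$ corners, and let it contain $V$ Voronoi vertices.

Here $f_\delta=0$, and $e_\delta=0$ on the Voronoi edges. On the boundary,
\eqref{bdry} gives $e_\delta=1/\delta=\kappa$. At a corner where the normal
turns through an angle $\theta$, the set $G_\delta$ is a triangle with two
ideal vertices, and $w_\delta=\pi-\theta$. Since
$\int\kappa\,d\ell-\sum\theta=2\pi\chi$, Theorem~\ref{euler} becomes
\[
   V+C=2(m-\chi).
\]
This is Euler's formula for the part of the Delaunay triangulation dual to the
union of discs, which has $m$ vertices, $V$ triangles and $(3V+C)/2$ edges.
\eoe
\end{example}

\begin{example}\label{ex5}
For the nilpotent Jordan block of size two, $\spe_\delta A$ is a disc of
radius $r=\sqrt{\delta^2+\delta}$, and $\beta=2r/(2\delta+1)$. Here
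$f_\delta=0$, and \eqref{bdry} gives $e_\delta=2r/\delta-2\delta/r$. Its
integral over the circle is $4\pi$, for every $\delta$. \eoe
\end{example}

In both examples the vertices and the level curve account for the whole of
$2\pi m$. These are essentially the only cases in which this happens at all
levels.

\begin{theorem}\label{rigid}
For every matrix $A$ and every $0<\delta<\infty$,
\[
   \sum_\lambda w_\delta(\lambda)+\int_{\{s=\delta\}}e_\delta\,d\ell
   \leq2\pi m .
\]
Equality holds for all $\delta$ if and only if $A$ has the same pseudospectra
as a normal matrix or as a $2\times2$ matrix.
\end{theorem}
\begin{proof}
The inequality follows from Theorem~\ref{euler}. Equality holds for all
$\delta$ exactly when $e_\infty$ and $f_\infty$ vanish. This is the case for
normal matrices, as in Example~\ref{ex4}. It is also the case for non-normal
$2\times2$ matrices, by Theorem~\ref{ma}, because they have no fault points.

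Conversely, suppose that both densities vanish. Up to unitary similarity, $A$
has finitely many irreducible orthogonal summands $B$. Write $s_B$ for the
least singular value of $\lambda-B$. By Theorem~\ref{ma}, $s=\min s_B$ on the
faces, and hence everywhere, where the minimum runs over the summands of size
at most two.

If $s$ is not the distance to the spectrum, then $s=s_B$ on an open set for
some irreducible $B$ of size two. For this $B$ we have $\tau>0$ off its
spectrum, so the corresponding matrix $M_B$ is positive definite. Suppose that
$s\not\equiv s_B$. After refining the partition, we find an edge with $s=s_B$
on one side and $s=s_{B'}<s_B$ on the other, for another summand $B'$. The
analytic function $s_B^2-s_{B'}^2$ changes sign across the edge, so it
vanishes to odd order at a generic point of it.

If the order is one, then $b_-<b_+$. At the end point $g=\nabla s_B$, the
numerator in $e_\infty$ equals $M_B[\lambda']>0$. So $e_\infty>0$, a
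contradiction.

Suppose that the order is at least three. The graph of $t=s_B^2-|\lambda|^2$
is strictly concave, and it lies on the irreducible quadric
\[
   \det(B^*B-\bar\lambda B-\lambda B^*-t)=0
\]
in the variables $(x,y,t)$. The graph for $B'$ lies on a different quadric, or
on a plane. The intersection of these two surfaces has degree at most four,
and it contains the lifted edge with multiplicity at least three. By
B\'ezout's theorem the lifted edge is a line segment. This contradicts strict
concavity. Hence $s\equiv s_B$.
\end{proof}

\section{Fault points and path following} \label{s6}

Let us call $\lambda\notin\spe A$ an \emph{$\varepsilon$-conical point} if,
along every line through $\lambda$, the slope of $s$ jumps by at least
$\varepsilon>0$ at $\lambda$.

\begin{corollary}\label{count}
For a non-scalar matrix, $\sum_\lambda w(\lambda)\leq(2m-4)\pi$, and there are
at most $4\pi(m-2)/\varepsilon^2$ $\varepsilon$-conical points. For an
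operator and a set $\mathcal C$ as in Theorem~\textup{\ref{mass}(b)}, the
corresponding bounds within $\mathcal C$ are $2\pi m(\mathcal C)$ and
$4\pi m(\mathcal C)/\varepsilon^2$.
\end{corollary}
\begin{proof}
The bounds on the weights follow from Theorem~\ref{mass}, since
$w\leq w_\delta$ on $\spe_\delta A$. By Lemma~\ref{grad}, the jump in a given
direction is the width of $G(\lambda)$ in that direction. Let a compact convex
set have all widths at least $\varepsilon$. A diameter, together with the
furthest points on its two sides, spans an area of at least $\varepsilon^2/2$.
So $w\geq\varepsilon^2/2$ at an $\varepsilon$-conical point.
\end{proof}

By Example~\ref{ex1}, the first bound cannot be lowered by more than $\pi$
when $m\geq3$.

It was noted in \cite{bl} that the fault point of Example~\ref{ex2} can be
destroyed by a small perturbation. Its weight, however, stays in place, as
mass of $\mu_\delta$ concentrated nearby.

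\begin{corollary}\label{cont}
Let $A_j\to A$ in $\C^{n\times n}$, where the minimal polynomial of $A$ has
degree $n$, and let $\delta<\infty$. Then the measures $\mu_\delta$ of $A_j$
converge weakly to that of $A$.
\end{corollary}
\begin{proof}
On $\C\setminus\spe A$ we have $\rho_j\to\rho$ and $c_j\to c$ locally
uniformly. So $\Lambda_j\to\Lambda$ locally uniformly by \eqref{Lam}, and
$\nu_j\to\nu$ vaguely on this set. No mass escapes, because
$\nu_j(\C)\leq2\pi n=\nu(\C)$. Hence
$\int\psi\circ\Lambda_j\,d\nu_j\to\int\psi\circ\Lambda\,d\nu$ for every
bounded continuous $\psi$.
\end{proof}

Next we bound the number of steps needed to trace the boundary. The hypothesis
keeps the level away from stationary points. It places no restriction on fault
points, or on the gap between the two least singular values.

\begin{corollary}\label{path}
Let $A$ be a matrix and $0<\delta<\infty$. Suppose that
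$|g|\geq\varepsilon>0$ whenever $s(\lambda)=\delta$ and $g\in G(\lambda)$.
Then $\partial\spe_\delta A$ has length at most $4\pi m\delta/\varepsilon$.
Its total absolute curvature, corners included, is at most
$4\pi m/\varepsilon^2$. For $0<\eta\leq1$ it can be divided into at most
\[
   15\,m\,\varepsilon^{-2}\eta^{-1/2}
\]
arcs, such that $|s-\delta|\leq\eta\delta$ on the chord of each arc.
\end{corollary}
\begin{proof}
The set $G(\lambda)$ is convex and depends upper semicontinuously on
$\lambda$. So near each point of the level set $s=\delta$ there is a direction
in which $s$ increases at a definite rate. The level set is thus locally a
Lipschitz graph, and it equals $\partial\spe_\delta A$. Being semialgebraic,
it is a finite union of disjoint piecewise $C^1$ Jordan curves.

On its edges $\beta\geq\varepsilon$, and \eqref{bdry} gives
\[
   e_\delta\geq\frac\beta\delta-\frac{\kappa\beta^2}2
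   \geq\max\Big(\frac{\beta}{2\delta},\frac{\beta^2|\kappa|}2\Big).
\]
At a vertex, Lemma~\ref{grad} shows that the tangent turns through the angle
$\theta$ which $G(\lambda)$ subtends at the origin. The set $G_\delta(\lambda)$
contains a sector of radius $\varepsilon$ and angle $\theta$, so
$w_\delta\geq\varepsilon^2\theta/2$. The first two assertions now follow from
Theorem~\ref{euler}. In particular there are at most $2m/\varepsilon^2$ Jordan
curves.

Give an open arc of length $l$ and total absolute curvature $\theta$ the cost
$l/\delta+\theta$. The total cost is at most $8\pi m/\varepsilon^2$. Go round
each curve, always taking the longest arc of cost at most $2\sqrt\eta$. Each
arc but the last, with its final point included, costs at least $2\sqrt\eta$.
So there are at most $(4\pi\eta^{-1/2}+2)m/\varepsilon^2$ arcs. Every point of
a chord is within $l\theta\leq\eta\delta$ of its arc, and $s$ is
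$1$-Lipschitz.
\end{proof}

The order $m\eta^{-1/2}$ is already needed when the pseudospectrum of a normal
matrix consists of $m$ disjoint discs.

A path-following method also needs a point inside the pseudospectrum from
which to start. Consider the iteration
\begin{equation}\label{it}
   \lambda_{k+1}=v_k^*Av_k,
\end{equation}
where $v_k$ is a unit vector minimising $\|(\lambda_k-A)v\|$. It is related to
Parlett's alternating Rayleigh quotient iteration \cite{par}. The ordinary
Rayleigh quotient iteration can fail on an open set of real non-symmetric
matrices and starting vectors \cite{bs}. Theorem~\ref{ma} excludes such
behaviour for \eqref{it}, however degenerate the stationary points of $s$ may
be.

\begin{corollary}\label{ray}
For every matrix $A$ and almost every $\lambda_0\in\C$, the sequence
\eqref{it} converges to an eigenvalue of $A$.
\end{corollary}
\begin{proof}
Take $\delta=\infty$. On the faces, \eqref{Gmat} shows that \eqref{it}
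iterates the map $\Phi(\lambda)=\lambda-sg$. This is the gradient of the
convex function $(|\lambda|^2-s^2)/2$, so $D\Phi=M$. Testing with $v_k$ gives
\begin{equation}\label{desc}
   s(\Phi(\lambda))\leq s(\lambda)\sqrt\tau .
\end{equation}
If $\tau=0$, the orbit reaches an eigenvalue and stays there.

Let $O$ be the part of the faces where $\tau>0$. There $M$ is positive
definite, so by convexity $\Phi$ is injective on $O$. By \eqref{eqma} and
\eqref{desc},
\begin{equation}\label{jac}
   \det D\Phi\geq\tau^2\geq(s\circ\Phi)^4/s^4\qquad\text{on }O.
\end{equation}
Preimages in $O$ of null sets are null. So almost every orbit either reaches
an eigenvalue or remains in $O$. If $s(\lambda_k)\to0$, then $\lambda_k$
approaches the spectrum and $|\lambda_{k+1}-\lambda_k|\leq s(\lambda_k)\to0$,
so the orbit converges to one eigenvalue. Otherwise \eqref{desc} forces
$g(\lambda_k)\to0$.

Suppose that the second case occurs on a set of positive area. By Egorov's
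theorem there is a set $E$ of positive area on which
$a\leq s(\lambda_k)\leq b$, for constants $a,b>0$, and $g(\lambda_k)\to0$
uniformly. By \eqref{jac} and injectivity, the area of $\Phi^k(E)$ is at least
$(a/b)^4$ times that of $E$. On the other hand, $\Phi^k(E)$ lies in
$O\cap\{s\leq b,\ |g|\leq\varepsilon_k\}$ with $\varepsilon_k\to0$. The area
of this set tends to zero, because $s$ is analytic on $O$ and nowhere locally
constant. This is a contradiction.
\end{proof}

Two questions remain. We do not know whether the bound $(2m-4)\pi$ in
Corollary~\ref{count} can be replaced by $(2m-5)\pi$ for $m\geq3$, which would
make normal matrices exactly extremal. Nor do we know whether the factor
$\varepsilon^{-2}$ in Corollary~\ref{path} can be removed if the path is
allowed to move freely between the levels $(1\pm\eta)\delta$.

\end{document}
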